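# Temporal Decision Trees without Tables: Choosing Few Observations in Any Hidden Markov Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal decision trees are compiled from a table of sensor histories, and for a dynamic model that table is exponentially large. We show how to choose the relevant observations directly from an arbitrary finite hidden Markov model. Fix η > 0, and suppose that costs lie in [0,1] and that there is a common deadline. In randomized quasi-polynomial time we find s^{3+η}ε^{-4} observations, up to a factor polylogarithmic in the model size and in 1/ε, that match the expected cost of every tree with s tests to within ε. Soft deadlines are handled with a larger polynomial. No mixing, independence or submodularity assumption is needed, and the result extends to value of information in Bayesian networks of bounded treewidth. We also show that matching the best B observations with only polylogarithmically many times B is impossible in quasi-polynomial time, unless NP has randomized quasi-polynomial algorithms.

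## 1. Introduction

An embedded controller that detects a fault has little time and little memory with which to choose a recovery action. Console, Picardi and Theseider Dupré (2003) proposed to compile this choice off-line into a *temporal decision tree*, whose nodes say which sensor to read and when. Such a tree can be small because it ignores almost everything the sensors show.

Their compiler starts from a table with one row per sensor history. They observe that in the temporal case the table cannot in general be exhaustive. They also leave soft deadlines and fault-dependent action costs to future work. This raises a basic question. *If a small tree exists, can the observations that matter be found from the model itself, without listing its histories?*

The obstacle is that observations of a dynamic system interact. A set of readings may identify a fault although none of its proper subsets says anything about it. The known guarantees for greedy selection by information gain exclude this by assuming that observations are independent given the target (Krause & Guestrin, 2005). In a hidden Markov model one can enforce that assumption by taking the whole trajectory as the target. Its entropy, however, may grow linearly with the horizon, and the resulting bound is then no better than reading everything.

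We answer the question without such assumptions. For costs in [0,1], we select a set of observations that does as well, up to an additive ε, as every set of B observations. Its size is polynomial in B and 1/ε, and only polylogarithmic in the horizon and the number of states. The running time is quasi-polynomial, whereas exhaustive search is exponential in B. A tree with s tests mentions at most s observations, so the selected set competes with all such trees. To our knowledge this is the first guarantee of this kind for general hidden Markov models.

The algorithm returns a small set of observations. We do not claim that the best tree over that set has few nodes.

Section 2 describes models and trees, and section 3 collects the basic notions. Section 4 states the results and section 5 presents the algorithm. Section 6 discusses related work. Proofs are in Appendix A.

## 2. Dynamic Models and Temporal Decision Trees

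### 2.1 Dynamic Models

**Definition 1** A *dynamic model* consists of a Markov chain S₀, …, S_T with N states, and m sensors with at most q values each. An *observation* is a pair of a sensor and a time t ∈ {1, …, T}. Given the trajectory, the outcomes of all observations are independent, and the law of an outcome at time t depends only on S_t. The *fault* F is a function of S₀. ◇

All probabilities are given and may depend on time. Sensors may be noisy or exact.

### 2.2 Trees and Their Cost

**Definition 2** A *temporal decision tree* has observations at its internal nodes, called *tests*, outcomes on its edges, and actions at its leaves. Times do not decrease along a path. An action is performed at the time of the last test on its path, or at time 1 if there is none.

A *cost function* χ(f, a, t) ∈ [0,1] is nondecreasing in t. It gives the cost of performing action a at time t under fault f. The *cost* of a tree is the expectation of χ. ◇

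A hard deadline is represented by a jump of χ to 1, and a soft deadline by a gradual increase.

## 3. Basic Notions on Networks and Discrimination

### 3.1 Networks

The algorithm works in a more general setting.

**Definition 3** A *network* is defined on an undirected tree with M vertices and maximum degree 3. Each vertex v has a hidden variable U_v with at most N values, and these variables form a Markov random field on the tree. Each vertex also has an observation X_v with at most q values. Given the hidden variables, the observations are independent, and the law of X_v depends only on U_v.

A *target* is a tuple Y = (f_v(U_v))_v, where any of the functions f_v may be constant. For a loss function with values in [0,1], depending on Y and an action, risk(A) is the least expected loss of a rule that sees only X_A = (X_v)_{v∈A}. ◇

A dynamic model is a network on a path: repeat each S_t once per sensor, and give S₀ a constant observation.

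We use three standard properties of networks:

- Conditioning on observations, or on functions of single hidden variables, gives a network. So does restriction to a connected subtree.
- If some edges are deleted, the resulting parts are independent given the hidden variables at the endpoints of those edges.
- Conditioning, sampling and evaluating the probability of an outcome take polynomial time by message passing.

Arithmetic operations and square roots are counted at unit cost. Entropy H and mutual information I are in nats.

### 3.2 Measuring Discrimination

For two laws on a finite set, put

$$d(P,Q)=1-\sum_x\sqrt{P(x)Q(x)},\qquad \Delta(P,Q)=\sum_x\frac{(P(x)-Q(x))^2}{P(x)+Q(x)} .$$

Thus d ∈ [0,1] is the squared Hellinger distance. We need the following standard facts.

**(H1)** √d is a metric. The function d is jointly convex, does not increase under marginalization, and is subadditive on product laws.

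**(H2)** Total variation distance is at most √(2d), relative entropy is at least 2d, and 2d ≤ Δ ≤ 4d.

**(H3)** Let P, Q be laws of a pair (a, x), with marginals P̄, Q̄ on a and conditional laws P_a, Q_a. Then

$$d(P,Q)=d(\bar P,\bar Q)+\sum_a\sqrt{\bar P(a)\bar Q(a)}\;d(P_a,Q_a).$$

**(H4)** Call a *balanced* if P̄(a)/Q̄(a) ∈ (1/4, 4). The sum of √(P̄(a)Q̄(a)) over unbalanced a is at most 4d(P̄, Q̄).

The last fact holds because xy ≤ 2(x − y)² whenever x ≥ 2y ≥ 0.

## 4. The Problem of Selecting Observations

### 4.1 The Challenge

**Example 1** *A sensor shows one bit at each time. The bits shown at B special times are uniform subject to their parity being F, itself a fair bit. All other bits are independent coins. A constant number of states suffices to generate this.*

*The special observations determine F, but a set that misses one of them is independent of F. For B ≥ 2, every single observation has information 0 about F and ln 2 about the trajectory. Neither entropy criterion tells the special times from the others.* ◇

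In general, such interactions can be nested, can be weak, and can occur only on rare runs.

### 4.2 Results

Fix η ∈ (0,1]. The notation Õ hides a factor (log(2MN/ε))^{O(1/η)} and constants depending on η. For a dynamic model, M = mT + 1. Our algorithms are randomized and run in time quasi-polynomial in M, N, q and 1/ε. Their failure probability can be made at most β at the price of a factor O(log(2/β)) in time.

**Theorem 4** *Given a network, a target Y, a budget 1 ≤ B ≤ M and ε ∈ (0,1), one can find a set A of Õ(H(Y) B^{3+η} ε^{-4}) observations such that*

$$\mathrm{risk}(A)\le \mathrm{risk}(O)+\varepsilon$$

*for every set O of at most B observations and every loss function with values in [0,1].*

This covers Bayesian networks with q-valued variables that are given with a tree decomposition of width w of their moral graph. The bag assignments form a Markov random field on a tree, with N = q^{w+1}. Duplicating bags makes the degree at most 3 and gives each observable variable its own vertex. The target may be any set of variables.

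A temporal tree must also act before later observations arrive. The next theorem respects this.

**Theorem 5** *Let a dynamic model, 1 ≤ s ≤ M and ε ∈ (0,1) be given.*

*(i) Given times 0 = t₀ < t₁ < … < t_K = T, one can find a set A of Õ(K s^{3+η} ε^{-4}) observations with the following property. Let χ be any cost function that is constant in t on each interval (t_{i−1}, t_i]. For every temporal decision tree with at most s tests, some temporal decision tree using only A costs at most ε more.*

*(ii) Given an arbitrary cost function with α actions, one can find a set A of Õ(α s^{4+η} ε^{-5}) observations for which the same holds for that cost function, with 2ε in place of ε.*

With a common deadline, K = 1. The controller then stores the |A| selected values, and the best action is computed from them by the forward algorithm. For K > 1, the theorem asserts that a good tree over A exists; it does not compute that tree's stopping decisions.

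The dependence on B in Theorem 4 cannot be made linear up to polylogarithmic factors.

**Theorem 6** *Fix γ ∈ (0,1). Consider dynamic models with one binary sensor, a binary target F and 0–1 loss. Suppose a randomized quasi-polynomial algorithm, given B, finds at most B·2^{(log NT)^{1−γ}} observations whose risk is within 1/5 of that of the best B observations. Then NP has bounded-error quasi-polynomial algorithms.*

## 5. The Algorithm

### 5.1 Preconditions

A natural plan is to cut the network into parts, each containing few members of the unknown set O. We then read in each part until nothing more can be learned cheaply about the hidden variables at the cuts. Done directly, this requires finer accuracy at each level of recursion, and the losses multiply to B^{Θ(log B)}.

Two ideas avoid this growth. The first is that interaction between parts is a *second-order* effect.

**Proposition 7** *Let X₁, …, X_r be independent given Z, with joint law R and marginals R_j. Let Z′ be an independent copy of Z. Let D_j be the distance d between the conditional laws of X_j at the values Z and Z′. Then*

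*(a) d(R, R₁ ⊗ … ⊗ R_r) ≤ 20r Σ_j E[D_j²];*

*(b) I(Z; X_j) ≥ E[D_j]/2.*

Interaction is thus bounded by a second moment, while progress is measured by a first moment. Our recursion will turn a promise about a second moment into a guarantee about a first moment.

**Definition 8** A *question* is a pair e = (P, Q) of networks on the same tree. For a set S of vertices, d_e(S) is the distance d between the laws of X_S under P and Q. The question is *trivial* if P = Q.

A *cut* is a set of edges. Let V₁, …, V_r be the parts it leaves, and let Z be the hidden variables at the endpoints of its edges. Given e and a set A, we define two random questions on V_j.

- The *direct question*. With probability √(P(a)Q(a)), choose the outcome a of X_A and take (P(·|a), Q(·|a)), restricted to V_j. With the remaining probability take a trivial question.
- The *boundary question*. Choose R ∈ {P, Q} uniformly and draw a from R. Draw Z, Z′ independently from R(·|a), and take (R(·|a, Z), R(·|a, Z′)), restricted to V_j.

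We write E^{dir}_{e,j} and E^{bd}_{e,j} for expectations over these questions, and d(S) for the distance in the question drawn. ◇

Both can be sampled in polynomial time. For the direct question, draw a from (P+Q)/2 and accept it with probability 2√(P(a)Q(a))/(P(a)+Q(a)). By (H3), for S ⊆ V_j,

$$E^{\rm dir}_{e,j}[d(S)]=d_e(A\cup S)-d_e(A).\tag{1}$$

**Proposition 9** *For any question e, sets A and O, and cut with r parts, let O_j = O ∩ V_j. Then*

$$d_e(O)\le 5\,d_e(A)+3\sum_j E^{\rm dir}_{e,j}[d(O_j)]+240\,r\sum_j E^{\rm bd}_{e,j}[d(O_j)^2].$$

So if O answers a question much better than A does, some part of O either helps directly or reveals something about the boundary.

### 5.2 Finding a Dense Set

The second idea deals with rare events. The set O may help on only a small fraction of the questions, and learning the boundary for all the others is wasteful. We therefore build a set A, discard the questions that it still fails to answer, and start again from the empty set. Few of the questions that O answers are discarded. Eventually a round keeps half of its questions, and in that round the readings were well spent.

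Let k ≥ 2 and L ≥ max(1, ln N) be integers, and put F_ℓ = 6(1000kL)^{3ℓ}. The function in Figure 1 receives a sampler for a distribution 𝒟 of questions on a common tree.

The distribution Dir_j(W, A) is sampled as follows. Draw e uniformly from the *whole* list ℰ. Return its direct question on V_j if e ∈ W, and a trivial question otherwise. Bd_j(W, A) is defined in the same way with boundary questions.

```
 1  function FINDDENSE(ℓ, 𝒟, θ)
 2    ℰ ← a list of questions sampled from 𝒟;  θ' ← θ/(600kL)²
 3    if ℓ = 0 then Cand ← all singletons
 4    else
 5      Cand ← ∅
 6      for each cut with at most 2k edges
                 and each g ∈ {1/2, 1/4, …, 2^(-L)} do
 7        W ← ℰ
 8        repeat L times
 9          A ← ∅
10          while, for some part j, one of
                   FINDDENSE(ℓ-1, Dir_j(W,A), θ')
                   FINDDENSE(ℓ-1, Bd_j(W,A), θ'/g)
               returns a set S do A ← A ∪ S
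11          add A to Cand
12          W ← {e ∈ W : the estimate of d_e(A) is at least 3g/40}
13    return a nonempty S ∈ Cand whose estimated mean of d_e(S)
        over ℰ is at least 2θ|S|/F_ℓ, or fail if there is none
```

Figure 1: Finding observations with high discrimination per reading.

Put ξ = θ/(2F_ℓ). We call a run *accurate* if the following hold in every call:

- For every set S, the means of d_e(S) and d_e(S)² over ℰ are within ξ of their expectations under 𝒟.
- The estimates in line 12 have error at most g/40, and those in line 13 have error at most ξ.

**Proposition 10** *Suppose θ ≥ 16L·2^{−L}(600kL)^{2ℓ}. In an accurate run:*

*(a) any returned set S satisfies E_𝒟[d_e(S)] ≥ θ|S|/F_ℓ;*

*(b) a set is returned whenever some O with |O| ≤ k^ℓ satisfies E_𝒟[d_e(O)²] ≥ θ.*

### 5.3 Complexity

We have

$$d(P,Q)=E_{x\sim (P+Q)/2}\left[1-\frac{2\sqrt{P(x)Q(x)}}{P(x)+Q(x)}\right].$$

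The quantity in brackets lies in [0,1] and can be computed by message passing, so every estimate is a sample mean. By Hoeffding's inequality and a union bound over the 2^M sets, a list of length O(1 + (M + log(1/β′))/ξ²) is accurate except with probability β′.

In an accurate run, each successful iteration of line 10 adds a new observation, because observations already in A are equal constants in every nontrivial derived question. We may therefore cap that loop at M + 1 iterations. A call then makes at most 6kL²(M+1)M^{2k} recursive calls. Taking β′ to be β divided by a bound on the total number of lists and estimates, the run is accurate with probability at least 1 − β. Under the hypothesis of Proposition 10, its time is

$$(2ML)^{O(k(\ell+1))}\cdot \mathrm{poly}(N,q,2^L)\cdot\log(2/\beta).\tag{2}$$

### 5.4 The Outer Loop

Given a target Y and a set A, draw a question as follows. Sample X_A, and then sample Y and Y′ independently from the posterior. Take the network conditioned on (X_A, Y) and the network conditioned on (X_A, Y′). Call this distribution 𝒯(A).

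We apply FINDDENSE to 𝒯(A) and enlarge A until no call succeeds.

**Proposition 11** *Given δ ∈ (0,1), one can find a set A of at most H(Y)δ^{-1}(C log(2MN/δ))^{O(1/η)} observations, where C depends only on η, such that for every set O,*

$$E_{\mathcal T(A)}[d_e(O)^2]\le\delta\,|O|^{3+\eta}.$$

*The algorithm is randomized and takes time quasi-polynomial in M, N, q and 1/δ.*

Theorems 4 and 5 follow by simulating the outcomes of O from those of A.

## 6. Conclusions

We have shown that, up to a polynomial in its size and an additive error in cost, the observations of a small temporal decision tree can be found without enumerating the behaviours of the model.

The closest earlier work is by Krause and Guestrin. They give a (1 − 1/e)-approximation for information gain when observations are independent given the target (2005). They also give exact algorithms for chains whose variables are observed directly and whose rewards decompose locally, and prove exact optimization NP^PP-hard on polytrees (2009). Their chain algorithms use the fact that an observed variable separates past from future. A partial or noisy reading does not do this, and our boundary questions take its place.

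Chen, Hassani, Karbasi and Krause (2015) analyse adaptive greedy selection, again for conditionally independent tests. Krishnamurthy (2012) obtains structural results on when to sample a noisy chain. Grigore and Kiefer (2018) study monitors that skip observations over an unbounded horizon. They solve the non-hidden case and show that the general optimum is not computable.

Several of our tools are borrowed:

- Conditioning until an entropy potential stops falling is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).
- Recursing on density and guessing split points come from recursive greedy algorithms (Charikar et al., 1999; Chekuri & Pál, 2005).
- The discarding step resembles peeling for dense subgraphs (Charikar, 2000).
- Inequality (3) below is known up to its constant (see Foster, Han, Qian, & Rakhlin, 2024).
- The hardness proof combines the secret sharing scheme of Benaloh and Leichter (1988) with gap amplification by composing formulas (Alekhnovich, Buss, Moran, & Pitassi, 2001).

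The new step is the second-moment recursion of Propositions 7, 9 and 10.

The constants and the running time make this a theoretical result. It remains open whether polynomial time suffices, whether the exponent 3 can be lowered, and whether one can compete with trees of small depth but large size.

## Appendix A. Proofs

### Proof of Proposition 7

We first show that any two laws R, R′ of a sequence (x₁, …, x_r) satisfy

$$d(R,R')\le 10\,E_R\sum_j d\big(R(x_j\mid x_{<j}),\,R'(x_j\mid x_{<j})\big).\tag{3}$$

Stop the sequence at its first unbalanced prefix, or at its end. Let d₀ be the distance between the two laws of the stopped sequence. By (H3) and (H4), d(R, R′) ≤ 5d₀.

Applying (H3) repeatedly writes d₀ as a sum over the prefixes u at which the sequence continues. Each term is √(R(u)R′(u)) times the distance between the laws of the next symbol. These prefixes are balanced, so √(R(u)R′(u)) ≤ 2R(u). This proves (3).

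Next consider two variables that are independent given Z. Write K₁, K₂ for their conditional laws at Z, and K₁′, K₂′ for those at Z′. At each pair of outcomes,

$$R\pm R_1\otimes R_2=\tfrac12\,E\big[(K_1\pm K_1')(K_2\pm K_2')\big],$$

with the same sign throughout. Apply (E x)²/E y ≤ E[x²/y] and sum over outcomes:

$$\Delta(R,R_1\otimes R_2)\le\tfrac12E\big[\Delta(K_1,K_1')\,\Delta(K_2,K_2')\big].$$

By (H2), d(R, R₁ ⊗ R₂) ≤ 4E[D₁D₂].

Now use (3) with R′ = R₁ ⊗ … ⊗ R_r. By (H3), the expectation of its j-th term is d(R_{≤j}, R_{<j} ⊗ R_j). Apply the two-variable bound to (X₁, …, X_{j−1}) and X_j, and use subadditivity given Z and Z′. This bounds the term by 4Σ_{i<j}E[D_iD_j]. Hence

$$d(R,R')\le40\sum_{i<j}E[D_iD_j]\le 20r\sum_jE[D_j^2],$$

which is (a).

For (b), let K_j be the law of X_j given Z. By (H2), I(Z; X_j) ≥ 2E[d(K_j, R_j)]. The triangle inequality for √d gives E[D_j] ≤ 4E[d(K_j, R_j)]. ◇

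### Proof of Proposition 9

For an outcome a of X_A, let P_a and Q_a be the conditional laws of X_O. By (H1), (H3) and (H4),

$$d_e(O)\le d_e(A\cup O)\le5d_e(A)+\sum_{a\ \rm balanced}\sqrt{P(a)Q(a)}\;d(P_a,Q_a).$$

For a law R of X_O, let R_j be its marginal on O_j and put dep(R) = d(R, ⊗_j R_j). Passing through the two product laws, (H1) gives

$$d(P_a,Q_a)\le3\,\mathrm{dep}(P_a)+3\sum_jd(P_{a,j},Q_{a,j})+3\,\mathrm{dep}(Q_a).$$

The middle terms contribute at most 3Σ_j E^{dir}_{e,j}[d(O_j)].

For balanced a, the weight √(P(a)Q(a)) is at most both 2P(a) and 2Q(a). The outer terms therefore contribute at most 12E[dep(R_a)], where R is uniform in {P, Q} and a is drawn from R. Given a and Z, the parts are independent. So Proposition 7(a) bounds E[dep(R_a)] by 20rΣ_j E^{bd}_{e,j}[d(O_j)²]. ◇

### Proof of Proposition 10

A returned set has true mean at least 2θ|S|/F_ℓ − 2ξ ≥ θ|S|/F_ℓ. This proves (a).

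We prove (b) by induction on ℓ. Let μ be the uniform measure on ℰ, and put G(S) = E_μ[d_e(S)]. Accuracy gives E_μ[d_e(O)²] ≥ θ/2. It suffices to find a nonempty candidate with G(S) ≥ 3θ|S|/F_ℓ, since such a candidate passes line 13.

If ℓ = 0, then O is a singleton and G(O) ≥ θ/2 = 3θ/F₀.

Let ℓ ≥ 1. Both θ′ and θ′/g satisfy the hypothesis of the proposition at level ℓ − 1.

*Step 1: a good cut.* Put c = ⌈k^{ℓ−1}/2⌉ and root the tree at a leaf, so that every vertex has at most two children. While the remaining tree contains at least 2c members of O, choose a lowest vertex whose subtree contains at least c of them. That subtree contains at most 2c − 1 members, so the vertex is not the root. Cut the edge above it.

This uses at most k^ℓ/c ≤ 2k edges. It leaves r ≤ 3k parts, each with |O_j| ≤ 2c − 1 ≤ k^{ℓ−1}. Fix this cut.

*Step 2: a good scale.* We have

$$\theta/2\le E_\mu[d_e(O)^2]\le4^{-L}+\sum_g4g^2\,\mu\{e: d_e(O)\ge g\},$$

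and 4^{−L} ≤ θ/4. So for some g in line 6, the set W* = {e : d_e(O) ≥ g} has measure at least

$$p=\frac{\theta}{16Lg^2}.$$

Fix this g.

*Step 3: a round discards little of W\*.* Consider the end of the while loop in any round. All recursive calls have failed. By induction, for every j,

$$E_\mu\big[1_W\,E^{\rm dir}_{e,j}[d(O_j)^2]\big]<\theta',\qquad E_\mu\big[1_W\,E^{\rm bd}_{e,j}[d(O_j)^2]\big]<\theta'/g.\tag{4}$$

If e ∈ W ∩ W* is discarded, then d_e(A) < g/10. Proposition 9 then implies that

$$\sum_jE^{\rm dir}_{e,j}[d(O_j)]\ge \frac g{12}\qquad\text{or}\qquad\sum_jE^{\rm bd}_{e,j}[d(O_j)^2]\ge\frac g{960r}.$$

In the first case, Cauchy–Schwarz gives Σ_j E^{dir}_{e,j}[d(O_j)²] ≥ g²/(144r). By (4) and Markov's inequality, the discarded members of W* have measure at most

$$\frac{(144+960)\,r^2\theta'}{g^2}\le\frac{9936\,\theta}{360000\,L^2g^2}\le\frac p{2L}.$$

*Step 4: some round keeps half of its questions.* After all L rounds,

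$$\mu(W)\ge p/2\ge\theta/(8L)>2^{-L}.$$

So some round keeps at least half of the measure it starts with. Let W be the set at the start of that round, and let A be the set it builds. Every question that is kept has d_e(A) ≥ g/20. Therefore

$$G(A)\ge g\,\mu(W)/40>0.\tag{5}$$

In particular A is nonempty.

*Step 5: this set is dense.* Let n₁ and n₂ be the total sizes of the sets added in that round by direct and boundary calls respectively.

By (1) and part (a), a direct call returning S raises G by at least θ′|S|/F_{ℓ−1}. Since G never decreases when observations are added,

$$n_1\le G(A)\,F_{\ell-1}/\theta'.$$

For boundary calls, consider the following potential, where A′ is the current set in the loop:

$$\Psi(A')=E_\mu\Big[1_W\cdot\tfrac12\big(H_P(Z\mid X_{A'})+H_Q(Z\mid X_{A'})\big)\Big].$$

It is nonnegative and never increases. The cut has at most 4k endpoints, so Ψ(∅) ≤ 4kLμ(W).

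Apply Proposition 7(b) conditionally on X_{A′}, together with part (a). A boundary call returning S lowers Ψ by at least θ′|S|/(2gF_{ℓ−1}). Using (5),

$$n_2\le 8kL\,g\,\mu(W)\,F_{\ell-1}/\theta'\le320\,kL\,G(A)\,F_{\ell-1}/\theta'.$$

Finally, |A| ≤ n₁ + n₂, so

$$\frac{G(A)}{|A|}\ge\frac{\theta}{321\cdot600^2\,(kL)^3F_{\ell-1}}\ge\frac{3\theta}{F_\ell}.\qquad◇$$

### Proof of Proposition 11

Take L = ⌈C log(2MN/δ)⌉ and k = L^{⌈6/η⌉}. For C large enough in terms of η,

$$L\ge\max(1000,\ln N),\qquad 2^L\ge16L\,k^{10}M^6/\delta.$$

Then (1000L)³ ≤ k^η, so F_ℓ ≤ 6k^{(3+η)ℓ}.

For 0 ≤ ℓ ≤ ⌈log_k M⌉, put θ_ℓ = δk^{(3+η)(ℓ−1)}. We have θ_ℓ ≥ δk^{−4} and (600kL)^{2ℓ} ≤ k^{6ℓ} ≤ (kM)^6. Hence the hypothesis of Proposition 10 holds.

Start with A = ∅. As long as FINDDENSE(ℓ, 𝒯(A), θ_ℓ) returns a set S for some ℓ, add S to A. By Propositions 10(a) and 7(b), this lowers H(Y | X_A) by at least

$$\frac{\theta_\ell|S|}{2F_\ell}\ge\frac{\delta|S|}{12k^4}.$$

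So there are at most M additions, and |A| ≤ 12k⁴H(Y)/δ. By (2), the time is quasi-polynomial.

At the end, let O be nonempty and let ℓ be least with |O| ≤ k^ℓ. The call at level ℓ has failed. Proposition 10(b) therefore gives E[d_e(O)²] < θ_ℓ ≤ δ|O|^{3+η}. ◇

### Proof of Theorem 4

Apply Proposition 11 with δ = ε⁴/(4B^{3+η}). The law of X_O given X_A is the average over Y′ of its laws given (X_A, Y′). By convexity of d and Cauchy–Schwarz,

$$E\Big[d\big(\mathrm{law}(X_O\mid Y,X_A),\ \mathrm{law}(X_O\mid X_A)\big)\Big]\le\sqrt\delta\,|O|^{(3+\eta)/2}.\tag{6}$$

For |O| ≤ B, the right side is at most ε²/2.

Given X_A, draw X̂_O from law(X_O | X_A) with fresh randomness. By (H3) and (H2), the laws of (Y, X_O) and (Y, X̂_O) are within ε in total variation. Applying the best rule for O to X̂_O therefore has expected loss at most risk(O) + ε. Some fixed choice of the randomness does at least as well. ◇

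### Proof of Theorem 5

*(i)* For each i, form the network consisting of S_{t_{i−1}}, with a constant observation, and the states and observations at times in (t_{i−1}, t_i]. Its target is Y_i = (S_{t_{i−1}}, S_{t_i}), which has entropy at most 2 ln N. Apply Proposition 11 with δ = ε⁴/(4s^{3+η}) to obtain A_i, and let A be the union of these sets.

Fix a tree with at most s tests, and let O_i be the observations it mentions in interval i. At time t_i, draw X̂_{O_i} from law(X_{O_i} | X_{A_i}). Continue the tree on the simulated values through all tests with times up to t_i, and act if a leaf is reached. This rule uses only observations in A that have already been made.

Condition on S_{t₀}, …, S_{t_K} and X_A. The real vectors X_{O_i} are then independent, with laws law(X_{O_i} | Y_i, X_{A_i}). The simulated vectors are independent as well. By subadditivity, (H3) and (6), the distance d between the real and simulated joint laws is at most

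$$\sqrt\delta\sum_i|O_i|^{(3+\eta)/2}\le\sqrt\delta\,s^{(3+\eta)/2}=\varepsilon^2/2.$$

So the joint law of the fault, the action and the interval in which it is performed changes by at most ε in total variation. The cost therefore rises by at most ε.

Fix the randomness so that the cost is no greater than its mean. The resulting rule is a temporal decision tree over A. Acting at its last test, rather than at the end of the interval, cannot raise the cost.

*(ii)* The function c(t) = Σ_a E[χ(F, a, t)] is nondecreasing, with values in [0, α]. Take as t₁, …, t_K the last times of the nonempty level sets of ⌊s·c(t)/ε⌋. Then K ≤ αs/ε + 1.

Let t⁺ be the first of these times at or after t, and put χ⁺(f, a, t) = χ(f, a, t⁺). Then χ⁺ ≥ χ and c(t⁺) − c(t) ≤ ε/s.

A tree with at most s tests acts at no more than s distinct times. Its cost under χ⁺ exceeds its cost under χ by at most the sum of c(t⁺) − c(t) over those times, which is at most ε. Apply (i) to χ⁺ and use χ ≤ χ⁺. ◇

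### Proof of Theorem 6

Given u sets over n elements and an integer c, it is NP-hard to distinguish instances that have a cover of size at most c from those in which every cover has at least 8c sets (Bellare, Goldwasser, Lund, & Russell, 1993). Put r = 2 + ⌈4n ln(2c)⌉.

*The model.* We define a process G_h(σ) for a bit σ. The process G₀(σ) lasts one step and shows σ.

The process G_h(σ) generates r bits, called *shares*, that are uniform subject to having parity σ. For each share in turn, it draws a uniform element x and goes through the u sets. For a set containing x, it runs G_{h−1} on the share. For any other set, it runs G_{h−1}(0). All these runs use fresh randomness.

Our model is G_h(F), with F a fair bit. Its horizon is T = (ru)^h. At each level the state records x, the current share and the parity of the remaining shares. Hence N ≤ 2(4n)^h states suffice. Put B = (cr)^h.

*A small cover exists.* Each share is the logical OR of the inputs to the sub-processes indexed by the cover. By induction, B observations determine F, so the best risk is 0.

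*No small cover exists.* Fix a set A of observations. Call a copy of G₀ *exposed* if its observation is in A. Call a share exposed if, for some set containing its element, the corresponding sub-process is exposed. Call a copy of G_h exposed if all its shares are. These events depend only on A and on the elements drawn.

Given all the elements drawn, the outcomes in A of an unexposed process have a law that does not depend on its input bit. This follows by induction: the outcomes for some share carry no information about that share, and the other r − 1 shares are uniform.

We claim that G_h is exposed with probability at most |A|/(2cr)^h, where A is restricted to that process. This is clear for h = 0.

For the induction step, let w_i be the expected number of exposed sub-processes for share i, counting all u sets. Put w = Σ_i w_i. By induction w ≤ |A|/(2cr)^{h−1}, so it suffices to bound the probability by w/(2cr). We may assume w < 2cr.

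At least r/2 shares then have w_i ≤ 4c. For each of them, Markov's inequality shows that the exposed sub-processes fail to index a cover with probability at least 1/2. The share's element is independent of which sub-processes are exposed. So the share is exposed with probability at most 1 − 1/(2n).

In addition, the share with least w_i is exposed with probability at most w/r. Exposure is independent across shares. Thus G_h is exposed with probability at most

$$\frac wr\Big(1-\frac1{2n}\Big)^{r/2-1}\le\frac{w}{2cr},$$

which proves the claim. Every set of at most 2^{h−1}B observations therefore leaves the model unexposed with probability at least 1/2, and has risk at least 1/4.

*Parameters.* Let ν be the size of the set cover instance, and take h = ⌈(log ν)^{2/γ}⌉. The model has size quasi-polynomial in ν. Also log NT = O(h^{1+γ/2}), so (log NT)^{1−γ} ≤ h − 1 for large ν.

The assumed algorithm thus returns a set of risk at most 1/5 in the first case, and at least 1/4 in the second. Sampling runs and applying the forward algorithm distinguishes the two cases. ◇
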